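\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Tr}{{\rm Tr\,}}

\begin{document}
\title[Finite fuel against small noise]{Finite fuel against small noise: the optimal exit time through a non-characteristic boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how long a diffusion with nondegenerate noise of size $\sqrt\eps$ can be held in a smooth bounded domain of $\mathbb R^d$ with a stock $y$ of fuel, consumed at a bounded intensity. The uncontrolled drift is assumed to point strictly into the domain and to have a single attractor. An explicit index $\theta<1$ of the controller's strength is assumed to have the same positive value at all likely exit points. Reversibility is not required, and the control may enter both coefficients. We find the value function up to a factor $1+o(1)$ as $\eps\to0$, together with an explicit asymptotically optimal feedback. The fuel multiplies the mean exit time by $(y/\eps)^{\theta+o(1)}$. Under every strategy that asymptotically maximizes the mean exit time, the classical exponential exit law is replaced by a beta law, and a beta distributed fraction of the fuel is left unused. For gradient systems we obtain an Eyring--Kramers formula with fuel.
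\end{abstract}

\maketitle

\section{Introduction}

Suppose that a system rests in a stable regime inside a safe domain $G$, and that a weak noise drives it from time to time towards the boundary. A controller can push it back, but has a finite stock of fuel and cannot burn it arbitrarily fast. We ask how much longer the system can be kept in $G$, and how the fuel should be spent.

Finite fuel control goes back to \cite{BatChe67} and \cite{BenSheWit80}. Most of the later work allows instantaneous displacements (singular control). Explicit solutions are known mainly for one-dimensional models, such as \cite{KarOcoWanZer00} and the survival problems of \cite{Jac99,Jac02}. For several dimensions see \cite{BriShr92,MotSar07}. The exit time problem with bounded intensity was posed by Rokhlin and Mironenko \cite{RokMir16}, who identified its value function as the viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation. They examined optimal strategies numerically in two examples, and saw the no-action region grow as the fuel runs low.

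Without control, the small noise exit problem is classical. The logarithmic asymptotics of the mean exit time is given in \cite{FreWen12}, and the exit time is asymptotically exponential \cite{Day83}. For a non-characteristic boundary the prefactor was derived formally in \cite{MatSch77}; proofs for reversible and for some non-reversible systems are in \cite{Nec17,LePMicNec25}. Control of the exit without a fuel constraint has been studied on the logarithmic scale and through differential games \cite{MeeRun88,DupKus89,DupMcE97,ClaVin12}. We shall see that a finite stock of fuel is invisible on that scale. It changes the power of $\eps$ in the prefactor and the law of the exit time. We know of no earlier result of this kind.

Let us state the problem. Let $W$ be a $d$-dimensional Wiener process with its augmented natural filtration, and let $A$ be a compact subset of a Euclidean space, $0\in A$. The state and the fuel obey
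\begin{equation}\label{eq:sde}
dX_t=b(X_t,\alpha_t)\,dt+\sqrt\eps\,\sigma(X_t,\alpha_t)\,dW_t,\qquad dY_t=-|\alpha_t|\,dt,
\end{equation}
with $(X_0,Y_0)=(x,y)$. The vector $b$ and the $d\times d$ matrix $\sigma$ are bounded and Lipschitz on $\mathbb R^d\times A$. A progressively measurable $A$-valued process $\alpha$ is \emph{admissible} if $Y\ge0$. Let $G$ be a bounded domain with smooth boundary, and let $\tau$ be the exit time of $X$ from $G$. For $\beta\ge0$ put
\begin{equation}\label{eq:value}
J_\eps(x,y,\alpha)=\E\int_0^\tau e^{-\beta t}\,dt,\qquad v_\eps(x,y)=\sup_{\alpha\ \text{admissible}}J_\eps(x,y,\alpha).
\end{equation}
For $\beta>0$ this is the risk-sensitive criterion of \cite{RokMir16}, and for $\beta=0$ it is the mean exit time. The mean exit time of the uncontrolled process is denoted by $\psi_\eps(x)$.

We describe the results for $\beta=0$. Assume that the noise is nondegenerate, and that the uncontrolled drift points strictly into $G$ and has a single attractor, containing a point $o$ (Assumptions \ref{as:1}, \ref{as:2}). At a boundary point consider the ratio of the inward drift to half of the normal variance. Let $\kappa_0$ be its value without control and $\kappa_1$ its maximum over $A$. Assume that $\theta=1-\kappa_0/\kappa_1$ has the same positive value at all likely exit points (Assumption \ref{as:3}). Then
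\begin{equation}\label{eq:main}
v_\eps(x,y)\sim T_\eps\,(y/\theta)^\theta,\qquad T_\eps=\eps^{-\theta+o(1)}\psi_\eps(o),
\end{equation}
where $T_\eps$ is given exactly by (\ref{eq:T}). Moreover, under \emph{every} asymptotically optimal strategy,
\begin{equation}\label{eq:beta}
\Prob\bigl(\tau>t\,v_\eps(x,y)\bigr)\to(1-\theta t)^{(1-\theta)/\theta},\qquad
\Prob(Y_\tau\le uy)\to u^{1-\theta}
\end{equation}
for $0\le t\le1/\theta$ and $0\le u\le1$. It was pointed out in \cite{RokMir16} that with bounded intensity the exit may precede the exhaustion of the fuel. By (\ref{eq:beta}), optimality forces this to happen with probability tending to one.

For example, a thrust $\overline a$ helping a restoring force $\varphi$ gives $\theta=\overline a/(\overline a+\varphi)$. Any increase of the intensity bound therefore multiplies the lifetime by an unbounded factor. In this regime a bounded intensity, however large, cannot be replaced by singular control.

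In Section \ref{sec:2} we find the asymptotics of (\ref{eq:value}), uniformly in $\beta$, and an asymptotically optimal feedback: see Theorem \ref{th:1}. Section \ref{sec:3} describes the common behavior of all asymptotically optimal strategies. In Section \ref{sec:4} we compute the constants for gradient systems, including the stable correction problem of \cite{RokMir16}.

\section{Asymptotics of the value function}\label{sec:2}

Throughout, $\eps$ is small, and $c,C$ denote positive constants independent of $\eps$. We often drop the index $\eps$. Put
$$\mathcal L^aw=b(x,a)\cdot w_x+\frac\eps2\Tr(\sigma\sigma^T(x,a)w_{xx}),\qquad \mathcal A^aw=\mathcal L^aw-|a|w_y.$$
For $z\in\partial G$ let $n(z)$ be the \emph{inner} unit normal, and
$$m(z,a)=b(z,a)\cdot n(z),\qquad q(z,a)=\tfrac12|\sigma^T(z,a)n(z)|^2.$$

\begin{assumption}\label{as:1}
The matrix $\sigma$ is invertible on $\overline G\times A$, and $m(z,0)>0$ on $\partial G$.
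\end{assumption}

The quasipotential $Q(x,x')$ of the uncontrolled system is the infimum of the action $\frac12\int_0^t|\sigma^{-1}(\varphi,0)(\dot\varphi-b(\varphi,0))|^2\,dt'$ over $t>0$ and absolutely continuous paths $\varphi$ in $\overline G$ from $x$ to $x'$.

\begin{assumption}\label{as:2}
There is a point $o\in G$ such that $Q(x,o)=0$ for all $x\in\overline G$.
\end{assumption}

This is what we mean by a single attractor. It holds if a dense set of points is attracted by the flow of $b(\cdot,0)$ to one compact invariant set with a dense forward orbit. Indeed, a switch between close trajectories costs little action. The invariant set may be an equilibrium, a cycle or a chaotic attractor.

For $z\in\partial G$ and $\xi\ge0$ define
\begin{equation}\label{eq:kappa}
\kappa(z,\xi)=\max_{a\in A}\frac{m(z,a)-\xi|a|}{q(z,a)},
\end{equation}
$$\kappa_0(z)=\frac{m(z,0)}{q(z,0)},\qquad\kappa_1(z)=\kappa(z,0),\qquad\vartheta(z)=1-\frac{\kappa_0(z)}{\kappa_1(z)}\in[0,1).$$
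Fix $\Xi\ge1$ such that $|m(z,a)-\kappa_0(z)q(z,a)|\le\Xi|a|$. Then $\kappa_0\le\kappa\le\kappa_1$, and $\kappa=\kappa_0$ for $\xi\ge\Xi$. The function $\kappa$ is Lipschitz both in $(z,\xi)$ and in $(z,\ln\xi)$. Let $\omega_\eps$ be the law of $X_\tau$ for the uncontrolled process started at $o$.

\begin{assumption}\label{as:3}
There is $\theta\in(0,1)$ such that $\omega_\eps\{z:|\vartheta(z)-\theta|>\eta\}=O(\eps)$ for every $\eta>0$.
\end{assumption}

Suppose that $o$ is an asymptotically stable equilibrium attracting $\overline G$. Then $\omega_\eps(\Gamma)\le e^{-c/\eps}$ for every closed $\Gamma\subset\partial G$ that contains no minimum point of $Q(o,\cdot)|_{\partial G}$: see \cite[Chap.~6, Theorem 5.1]{FreWen12}. So in this case Assumption \ref{as:3} holds if $\vartheta$ has one positive value at these minimum points. For any attractor it holds if $\vartheta$ is a positive constant. An example is noise suppression: $b(x,a)=b(x)$, $\sigma(x,a)=\sqrt{1-a}\,\sigma(x)$, $A=[0,\overline a]$ with $0<\overline a<1$, where $\vartheta\equiv\overline a$.

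Introduce the positive continuous function
\begin{equation}\label{eq:K}
K(z)=\frac{\kappa_1^{1-\vartheta}}{\kappa_0}\exp\left(-\int_0^\infty\Bigl(1-\frac{\kappa_0}{\kappa(z,\xi)}-\vartheta I_{\{\xi<1\}}\Bigr)\frac{d\xi}\xi\right).
\end{equation}
The bracket under the integral is $O(\xi)$ and vanishes for $\xi\ge\Xi$. For $p>0$ and $s\ge0$ define $\xi(z,s,p)$ and $g(z,s,p)$ by
\begin{equation}\label{eq:ode}
\xi_s=\xi\,\kappa(z,\xi),\qquad\xi|_{s=0}=p/\kappa_1(z),\qquad g=p/\xi.
\end{equation}
Here $s$ will be the distance to the boundary in units of $\eps$, and $p/\eps$ the price of the fuel.

\begin{lemma}\label{lem:1}
Under Assumption \ref{as:1} the following holds uniformly in $z$.

{\rm(i)} $|\ln\xi(z,s,p)-\ln\xi(z',s',p')|\le C\bigl((1+s)|z-z'|+|s-s'|+|\ln(p/p')|\bigr)$.

{\rm(ii)} $g\le\kappa_1e^{-\kappa_0s}$, and $g\to\kappa_1e^{-\kappa_1s}$ as $p\to0$, locally uniformly in $s$.

{\rm(iii)} Where $\xi\ge\Xi$, the function $g$ equals $\widehat g:=\kappa_0B(z,p)e^{-\kappa_0s}$, with
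\begin{equation}\label{eq:B}
B(z,p)=\frac{\kappa_1}{\kappa_0}\exp\left(-\int_{p/\kappa_1}^\infty\Bigl(1-\frac{\kappa_0}{\kappa(z,\xi)}\Bigr)\frac{d\xi}\xi\right).
\end{equation}
Moreover, $B(z,p)=K(z)p^{\vartheta(z)}(1+O(p))$ as $p\to0$.
\end{lemma}

\begin{proof}
We have $\int_{\ln(p/\kappa_1)}^{\ln\xi}dt/\kappa(z,e^t)=s$. The integrand is Lipschitz in $z$ and lies between two positive constants, which gives (i). Next, $g=\kappa_1\exp(-\int_0^s\kappa\,ds')$ and $\xi\le pe^{\kappa_1s}/\kappa_1$. This gives (ii). Substituting $ds'=d\xi/(\xi\kappa)$ in $\int_0^s(\kappa-\kappa_0)\,ds'$, we get (\ref{eq:B}). Finally, for $p<\kappa_1$ the number $\ln(B/(Kp^\vartheta))$ is the part of the integral in (\ref{eq:K}) taken over $(0,p/\kappa_1)$.
\end{proof}

The time scale of the controlled system is
\begin{equation}\label{eq:T}
T=T_\eps=\psi_\eps(o)\Big/\int_{\partial G}K(z)\eps^{\vartheta(z)}\,\omega_\eps(dz).
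\end{equation}
By Assumption \ref{as:3} the integral is $\eps^{\theta+o(1)}$. For $\lambda\ge0$ define $V_\lambda(y)\in[0,1/\lambda)$ by
\begin{equation}\label{eq:V}
\int_0^{V_\lambda(y)}\frac{w^{(1-\theta)/\theta}}{(1-\lambda w)^{1/\theta}}\,dw=y.
\end{equation}
This function is continuous in $(\lambda,y)$, and $V_0(y)=(y/\theta)^\theta$. For $y>0$ it is smooth in $y$, satisfies $\lambda V_\lambda(y)\to1$ as $\lambda\to\infty$, and solves
\begin{equation}\label{eq:limit}
\mathcal MV_\lambda+\lambda V_\lambda=1,\qquad\mathcal M\Phi:=\Phi^{1-\theta}(\Phi')^\theta.
\end{equation}

We now describe the feedback. Let $\ell(x)$ be the distance to $\partial G$, let $z(x)$ be the nearest boundary point, and put $s(x)=\ell(x)/\eps$ and $c_0=\frac12\min\kappa_0$. Fix $\ell_0<\ell(o)/2$ so small that $z(x)$ is smooth within the distance $2\ell_0$ of $\partial G$, and
\begin{equation}\label{eq:collar}
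b(x,0)\cdot n(z(x))-\tfrac{c_0}2|\sigma^T(x,0)n(z(x))|^2\ge c
\end{equation}
on the collar $G_0=\{x\in\overline G:\ell(x)<\ell_0\}$. Given a positive continuous function $\gamma(y)$, put
\begin{equation}\label{eq:Delta}
\Delta(x,y,a)=|a|+\frac{q(z,a)\kappa(z,\xi)-m(z,a)}{\xi},\qquad x\in G_0,
\end{equation}
where $z=z(x)$ and $\xi=\xi(z,s(x),\eps\gamma(y))$. Outside $G_0$ put $\Delta=|a|$. By (\ref{eq:kappa}), $\min_a\Delta=0$. Let $a_\eps(x,y)$ be a Borel minimizer, equal to $0$ whenever $0$ is a minimizer. Thus $a_\eps\ne0$ only if $x\in G_0$ and $\xi<\Xi$.

The strategy $\widehat\alpha$ holds the value $a_\eps(X,Y)$ until $(X,Y)$ has moved by $\eps^2$, then renews it, and so on. It is set to zero once $Y\le\eps$ or $X$ exits. The coefficients are bounded, so the renewal times do not accumulate, and $\widehat\alpha$ is admissible.

\begin{theorem}\label{th:1}
Under Assumptions \ref{as:1}--\ref{as:3}, for all $x\in G$ and $y>0$,
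$$\lim_{\eps\to0}\frac{v_\eps(x,y)}{T_\eps V_{\beta T_\eps}(y)}=1\quad\text{uniformly in }\beta\ge0.$$
In particular, (\ref{eq:main}) holds for $\beta=0$. If $\beta=\beta_\eps$ and $\beta_\eps T_\eps\to\lambda<\infty$, then the strategy $\widehat\alpha$ with the price $\gamma=V_\lambda'/V_\lambda$ satisfies $J_\eps(x,y,\widehat\alpha)\sim v_\eps(x,y)$.
\end{theorem}

We prove this by constructing approximate sub- and supersolutions of the HJB equation. The difficulty is that errors accumulate over an exponentially long time, while a boundary layer expansion is only polynomially accurate. We therefore give the errors in the layer a favorable sign, and cut the layer off at a depth $\eps\ln^2(1/\eps)$. The cut produces a nonnegative source. We remove it by solving exactly a linear problem for the uncontrolled process. The next lemma will show that this correction is too small to be exploited by the controller.

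Let $\widetilde\ell\in C^\infty(\overline G)$ equal $\ell$ on $G_0$ and be at least $\ell_0$ elsewhere. Put $\Theta=e^{-c_0\widetilde\ell/\eps}$. For a Lipschitz function $f$ let $\mathcal Gf(x)=\E\int_0^\tau f(X_t)\,dt$, where $X$ is uncontrolled and starts at $x$. It is the $C^2(\overline G)$ solution of $\mathcal L^0\mathcal Gf=-f$ vanishing on $\partial G$. In particular, $\psi=\mathcal G1$.

\begin{lemma}\label{lem:2}
Under Assumptions \ref{as:1}, \ref{as:2} we have $T\ge e^{c/\eps}$, and for fixed $y$, $t_1$,
\begin{equation}\label{eq:occ}
\frac1T\,\E\int_0^{\tau\wedge t_1T}\Theta(X_t)\,dt\to0
\end{equation}
uniformly over admissible strategies. Furthermore, if $f$ is Lipschitz, $|f|\le\Theta$ and $r=\mathcal Gf(o)/\psi(o)$, then
\begin{equation}\label{eq:level}
|r|\le1,\qquad|\mathcal Gf-r\psi|\le2\quad\text{on }\overline G.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:collar}) and the Lipschitz property in $a$, there are $c_1,c_2>0$ such that, with $\mu=e^{-c_2/\eps}$,
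\begin{equation}\label{eq:barrier}
\eps\mathcal L^a\Theta\le-c_1\Theta+C|a|+\mu^4\ \text{ on }\overline G,\qquad\Theta+|\mathcal L^0\Theta|\le\mu^4\ \text{ outside }G_0.
\end{equation}
It\^o's formula for the uncontrolled process gives
$$\eps(1-\Theta(o))+c_1\mathcal G\Theta(o)\le\mu^4\psi(o).$$
Hence $T\ge\psi(o)/C\ge e^{c/\eps}$ and $|r|\le\mu^4/c_1$. For an admissible strategy it gives
$$c_1\E\int_0^{\tau\wedge t_1T}\Theta(X_t)\,dt\le\eps+Cy+\mu^4t_1T,$$
and (\ref{eq:occ}) follows.

Put $H=\mathcal Gf-r\psi$, so that $H=0$ on $\partial G\cup\{o\}$. Suppose that $M=\max(H-\Theta)$ is positive, and let it be attained at $x_1$. The function $w=M-H+\Theta+\mu^3$ satisfies
$$w\ge\mu^3=w(x_1),\qquad w\ge M\ \text{ on }\partial G\cup\{o\}.$$
Since $\mathcal L^0w=f-r+\mathcal L^0\Theta$, we get from (\ref{eq:barrier}) that $\mathcal L^0w\le\mu^3$ in $G$ and $|\mathcal L^0w|\le\mu^3$ outside $G_0$.

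In the variable $x/\eps$ the operator $\eps\mathcal L^0$ is uniformly elliptic with bounded coefficients. The Harnack inequality with a right-hand side \cite[Theorems 9.20, 9.22]{GilTru01} yields
$$w(x)\le C(w(x')+\mu^3)\le2Cw(x')$$
for $x,x'$ within $\ell_0/2$ of $o$ with $|x-x'|\le\eps$. We iterate this along segments from $o$. If $O$ is a closed ball around $o$ of sufficiently small fixed radius, we obtain $w\ge\mu w(o)\ge\mu M$ on $O$.

We use the large deviation lower bound \cite[Theorem 5.6.12]{DemZei98}. For an open set of paths on a finite time interval, it bounds $\liminf\eps\ln\Prob$, as $\eps\to0$ and the starting point tends to $x$, from below by minus the action of any path from $x$ in this set. By Assumption \ref{as:2}, each $x\in\overline G$ is joined to $o$ by a path of action less than $c_2$. By compactness there is $t_0$ such that, from every point of $\overline G$, the uncontrolled process hits $O\cup\partial G$ by the time $t_0$ with probability at least $\mu$.

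Start the process at $x_1$, and stop it at this hitting time or at $t_0$, whichever comes first. It\^o's formula for $w$ gives $\mu^2M\le\mu^3(1+t_0)$. Thus $M\le1$ and $H\le2$. The same argument applies to $-f$.
\end{proof}

Put $N(x)=1-e^{-\kappa_1(z(x))s(x)}$ on $G_0$ and $N=1$ elsewhere. Then $N=0$ on $\partial G$ and $0\le1-N\le\Theta$. In particular, $N(x)\to1$ for fixed $x\in G$.

\begin{lemma}\label{lem:3}
Let Assumptions \ref{as:1}--\ref{as:3} hold. Let $\Phi$ be smooth, with $\Phi>0$ and $\Phi'>0$, near a compact interval $I$. Define $\Delta$ and $a_\eps$ with $\gamma=\Phi'/\Phi$. There are functions $w^\pm\in C^{2,1}(\overline G\times I)$ such that $w^\pm=\Phi(y)N(x)+o(1)$ and
\begin{align}
T\mathcal A^aw^+&\le-\mathcal M\Phi-\tfrac14T\Phi'\Delta+o(1)\quad\text{for all }a\in A,\label{eq:super}\\
T\mathcal A^aw^-&\ge-\mathcal M\Phi-o(1)\quad\text{for }a=a_\eps(x',y').\label{eq:sub}
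\end{align}
Here $(x',y')\in\overline G\times I$ is any point within $\eps^2$ of $(x,y)$. All $o(1)$ terms are uniform.
\end{lemma}

\begin{proof}
(i) \emph{Profiles on the half-line.} Put
$$p=\eps\gamma(y),\qquad S=\ln^2(1/\eps),\qquad\delta=\ln^{-3}(1/\eps).$$
Call a quantity negligible if it is $O(\eps^j)$ for every $j$. Then $\delta S\to0$, the number $e^{-c_0S}$ is negligible, and $\xi\ge pe^{\kappa_0s}/\kappa_1>2\Xi$ for $s\ge S-1$. Let $\phi$ be a translate of a fixed smooth nonincreasing function, with $\phi=1$ for $s\le S$ and $\phi=0$ for $s\ge S+1$. Define
$$u^\pm(z,s,y)=\int_s^\infty e^{\mp\delta t}\phi(t)g(z,t,p)\,dt,\qquad P=\phi g,\qquad F=q(z,0)|\phi'|g.$$
Define $\widehat u^\pm$ and $\widehat P$ in the same way from $\widehat g$. By Lemma \ref{lem:1}(iii), $F$ is the same for $g$ and $\widehat g$.

Write $\Lambda^au=q(z,a)u_{ss}+m(z,a)u_s$. From $g_s=-\kappa g$ and $g\xi=p$ we get
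\begin{align}
\Lambda^au^\pm+p|a|&=e^{\mp\delta s}q(z,a)(\pm\delta\phi+|\phi'|)g\nonumber\\
&\quad+p\bigl[e^{\mp\delta s}\phi\,\Delta+(1-e^{\mp\delta s}\phi)|a|\bigr],\label{eq:id}\\
\Lambda^0\widehat u^\pm&=e^{\mp\delta s}\bigl(\pm\delta q(z,0)\widehat P+F\bigr).\label{eq:id0}
\end{align}

Take the upper sign in (\ref{eq:id}). The square bracket is at least $\Delta/2$, because $e^{-\delta s}\phi\ge1/2$ for $s\le S$, and $\Delta\le2|a|$ for $s\ge S$. For $s\ge1$ it is also at least $\delta|a|/2$, while for $s\le1$ we have $P\ge c$. Replacing $q(z,a)$ by $q(z,0)$ in the term with $\phi'$ costs a negligible multiple of $|a|$. Hence for all $a\in A$,
\begin{equation}\label{eq:plus}
\Lambda^au^++p|a|\ge\tfrac14p\Delta+c\delta(P+\eps|a|)+(1-o(1))F.
\end{equation}

Now take the lower sign and $a=a_\eps(x',y')$. If $s>S+1$, then $a=0$ and all terms vanish. Let $s\le S+1$. The quantity $\xi\Delta=q\kappa-m+\xi|a|$ vanishes at $(x',y')$. By Lemma \ref{lem:1}(i), $\ln\xi$ changes by $O(\eps)$ between $(x',y')$ and $(x,y)$. Also, $a\ne0$ implies $\xi\le2\Xi$ at both points. So $\xi\Delta=O(\eps)$ at $(x,y)$, that is, $p\phi\Delta=O(\eps)P$. If $a\ne0$, then moreover $s<S$, $1-e^{\delta s}\phi\le0$ and $P=p/\xi\ge c\eps$. Hence
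\begin{equation}\label{eq:minus}
\Lambda^au^-+p|a|\le-c\delta(P+\eps|a|)+(1+o(1))F.
\end{equation}

(ii) \emph{Transfer to the domain.} The profiles are only Lipschitz in $z$, so we smooth them. Let $\varrho$ be a standard mollifier of radius $\eps^{1/3}$ on $\mathbb R^{d+1}$. For each of the four profiles $u$ put
$$\zeta(x,y)=\int u(z(x'),s(x),y')\,\varrho(x-x',y-y')\,dx'dy',\qquad x\in G_0,$$
and $\zeta=0$ elsewhere. This defines $\zeta^\pm,\widehat\zeta^\pm\in C^{2,1}(\overline G\times I)$. In the estimates up to (\ref{eq:freeze}), read $\widehat P$ for $P$ when $u=\widehat u^\pm$.

Since $\phi$ is nonincreasing and $g,\widehat g$ decay at a rate at least $\kappa_0$,
$$|u|+|u_s|+|u_{ss}|\le C(P+F).$$
By Lemma \ref{lem:1}(i) and the relation $\widehat g(s)=g(S)e^{\kappa_0(S-s)}$, a shift of $(z,y)$ by $O(\eps^{1/3})$ changes $u,u_s,u_{ss}$ by $O(S\eps^{1/3})(P+F)$. Each derivative falling on $\varrho$ costs a factor $C\eps^{-1/3}$. Finally, $s_x=n/\eps$, $|s_{xx}|\le C/\eps$, and $|x-z(x)|\le\eps(S+1)$ on the support of $\zeta$. The chain rule now gives
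\begin{equation}\label{eq:freeze}
|\eps\mathcal L^a\zeta-\Lambda^au|+|\eps\zeta_x-u_sn|+\eps|\zeta_y|+|\zeta-u|\le\eps^{1/4}(P+F),
\end{equation}
where $u,P,F$ are evaluated at $(z(x),s(x),y)$.

Put $f(x,y)=F/\eps\ge0$, extended by zero outside $G_0$, and
$$\mathcal B^a\zeta=\mathcal A^a\zeta+\gamma|a|(1-\zeta).$$
As $\eps^{1/4}=o(\delta)$, the errors (\ref{eq:freeze}) are absorbed in (\ref{eq:id0})--(\ref{eq:minus}). Thus for some numbers $\iota=\iota_\eps\to0$,
\begin{align}
\mathcal B^a\zeta^+&\ge\tfrac14\gamma\Delta+c\delta|a|+(1-\iota)f,\qquad a\in A,\label{eq:z1}\\
\mathcal B^a\zeta^-&\le-c\delta|a|+(1+\iota)f,\qquad a=a_\eps(x',y'),\label{eq:z2}\\
\mathcal L^0\widehat\zeta^+&\ge(1-\iota)f,\qquad\mathcal L^0\widehat\zeta^-\le(1+\iota)f.\label{eq:z3}
\end{align}
Outside $G_0$ these inequalities are immediate.

(iii) \emph{Removal of the source.} We have $\widehat\zeta^\pm(o,y)=0$, and by (\ref{eq:freeze}), $\widehat\zeta^\pm=(1+o(1))B(z,p)$ on $\partial G$. Applying It\^o's formula to both inequalities (\ref{eq:z3}), and then Lemma \ref{lem:1}(iii), we find
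$$\mathcal Gf(o,y)=(1+o(1))\int_{\partial G}K(z)\eps^{\vartheta(z)}\gamma(y)^{\vartheta(z)}\,\omega_\eps(dz).$$
The integral is at least $c\eps^{\max\vartheta}$, where $\max\vartheta<1$. The set $\{|\vartheta-\theta|>\eta\}$ contributes only $O(\eps)$. So $\gamma^{\vartheta(z)}$ may be replaced by $\gamma^\theta$, and
\begin{equation}\label{eq:r}
r(y):=\frac{\mathcal Gf(o,y)}{\psi(o)}=\frac{\gamma(y)^\theta+o(1)}T.
\end{equation}

Let $H=\mathcal Gf-r\psi$, so that $\mathcal L^0H=r-f$ and $H=0$ on $\partial G$. Explicitly,
$$f=\eps^{-1}q(z,0)|\phi'(s)|\kappa_0B(z,p)e^{-\kappa_0s},\qquad f_y=\Bigl(1-\frac{\kappa_0}{\kappa(z,p/\kappa_1)}\Bigr)\frac{\gamma'}\gamma f.$$
Thus $f+|f_y|\le C\eps^{-1}e^{-c_0S}\Theta$, and the Lipschitz norms of $f$ and $f_y$ in $x$ are negligible. Apply (\ref{eq:level}) to suitable multiples of $f$ and $f_y$. It shows that $r$, $H$ and $H_y$ are negligible. The interior and boundary Schauder estimates \cite[Chap.~6]{GilTru01} in the variable $x/\eps$ give
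$$|H_x|+|H_{xx}|\le C\eps^{-2}\bigl(\|H\|_\infty+\|r-f\|_{\rm Lip}\bigr).$$
So $H_x$ and $H_{xx}$ are negligible too. The same estimates, applied to differences in $y$, show that $H\in C^{2,1}$.

(iv) \emph{Conclusion.} Put $\chi^\pm=\zeta^\pm+(1\mp\iota)H$. Since $b,\sigma$ are Lipschitz in $a$,
$$\mathcal B^a\chi^\pm=\mathcal B^a\zeta^\pm+(1\mp\iota)(r-f)+O(\eps)|a|.$$
The last term is absorbed by $c\delta|a|$ in (\ref{eq:z1}), (\ref{eq:z2}). For the respective $a$ we obtain
$$\mathcal B^a\chi^+\ge\tfrac14\gamma\Delta+(1-\iota)r,\qquad\mathcal B^a\chi^-\le(1+\iota)r.$$
The functions $w^\pm=\Phi(1-\chi^\pm)$ satisfy $\mathcal A^aw^\pm=-\Phi\mathcal B^a\chi^\pm$. Since $\Phi\gamma^\theta=\mathcal M\Phi$, the inequalities (\ref{eq:super}), (\ref{eq:sub}) follow from (\ref{eq:r}). By Lemma \ref{lem:1}(ii), $u^\pm=e^{-\kappa_1s}+o(1)$ uniformly. Hence $w^\pm=\Phi N+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
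It suffices to consider sequences along which $\beta T\to\lambda\in[0,\infty]$. First let $\lambda<\infty$, and write $V=V_\lambda$.

Apply Lemma \ref{lem:3} to $\Phi=V(\cdot+\eta)$ on $[0,y]$, where $\eta>0$. By (\ref{eq:limit}),
$$T(\mathcal A^a-\beta)w^+\le-1+\lambda\Phi\Theta+o(1),\qquad w^+\ge-o(1).$$
Take any admissible strategy and a bounded stopping time $\rho\le\tau$. Apply It\^o's formula to $e^{-\beta t}w^+$ between $\rho$ and $\tau\wedge t$, and let $t\to\infty$. The term $\lambda\Phi\Theta$ is absent if $\lambda=0$. If $\lambda>0$, its contribution tends to zero by (\ref{eq:occ}) and the discounting. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:upper}
\frac1T\,\E\int_\rho^\tau e^{-\beta t}\,dt\le\E\bigl(e^{-\beta\rho}V(Y_\rho)N(X_\rho)\bigr)+o(1)
\end{equation}
uniformly in the strategy and in $\rho$. For $\rho=0$ this gives $\limsup v_\eps/T\le V(y)$. The case $\beta=0$ also shows that $\E\tau<\infty$.

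Next apply Lemma \ref{lem:3} to $\Phi=V$ on $[\eta,y]$, and use the strategy $\widehat\alpha$. Put $\tau_\eta=\inf\{t:Y_t\le\eta\}$. Up to the time $\tau\wedge\tau_\eta$ we have
$$T(\mathcal A^{\widehat\alpha_t}-\beta)w^-\ge-1-o(1),$$
and at this time $w^-\le V(\eta)+o(1)$. By It\^o's formula,
$$V(y)\le V(\eta)+(1+o(1))J_\eps(x,y,\widehat\alpha)/T+o(1).$$
As $V(0)=0$, we get $\liminf J_\eps(x,y,\widehat\alpha)/T\ge V(y)$. This settles the case $\lambda<\infty$.

Finally, $\beta v_\eps=\sup_\alpha\E(1-e^{-\beta\tau})\le1$ is nondecreasing in $\beta$. If $\beta T\to\infty$, then $\liminf\beta v_\eps\ge\lambda'V_{\lambda'}(y)$ for every finite $\lambda'$. So both $\beta v_\eps$ and $\beta TV_{\beta T}(y)$ tend to $1$.
\end{proof}

\begin{remark}
Several ingredients are borrowed. The uncontrolled layer $e^{-\kappa_0s}$ is that of \cite{MatSch77}, and (\ref{eq:level}) is a variant of exponential leveling \cite{Day82}. Lemma \ref{lem:3} follows the pattern of the perturbed test function method \cite{Eva89}. Maximizing the ratio of drift to variance, which defines $\kappa_1$, is the rule of Pestien and Sudderth \cite{PesSud85} for problems without a fuel constraint.
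\end{remark}

\begin{remark}
For fixed $\beta>0$ the theorem says only that $v_\eps\to1/\beta$. The fuel affects the leading term when $\beta=O(1/T_\eps)$. Assumption \ref{as:1} excludes exit through a saddle point, as well as the unstable and the degenerate examples of \cite{RokMir16}.
\end{remark}

\section{Behavior of asymptotically optimal strategies}\label{sec:3}

Fix $x\in G$ and $y>0$, and let $\beta_\eps T_\eps\to\lambda<\infty$. A family of admissible strategies $\alpha^\eps$ is \emph{asymptotically optimal} if $J_\eps(x,y,\alpha^\eps)\sim v_\eps(x,y)$. No Markov property is required. With $V=V_\lambda$ put
$$R(\cdot)=\int_0^{V(\cdot)}\frac{dw}{\theta(1-\lambda w)},\qquad\overline y(t)=R^{-1}\bigl((R(y)-t)^+\bigr),$$
$$\Pi(t)=\bigl(V(\overline y(t))/V(y)\bigr)^{(1-\theta)/\theta}.$$
Let $\Delta$ be given by (\ref{eq:Delta}) with $\gamma=V'/V$, and by $\Delta=0$ when no fuel is left.

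\begin{theorem}\label{th:2}
Let Assumptions \ref{as:1}--\ref{as:3} hold and $\beta_\eps T_\eps\to\lambda<\infty$. For every asymptotically optimal family:

{\rm(i)} $\sup_{t\le\tau}|Y_t-\overline y(t/T_\eps)|\to0$ in probability;

{\rm(ii)} $\Prob(\tau>tT_\eps)\to\Pi(t)$ for all $t\ge0$;

{\rm(iii)} $\int_0^\tau\Delta(X_t,Y_t,\alpha^\eps_t)\,dt\to0$ in probability.

\noindent In particular, (\ref{eq:beta}) holds if $\lambda=0$.
\end{theorem}

The idea is that optimality makes (\ref{eq:super}) an asymptotic equality for $\Phi=V$. Since the inequality holds for every $\Phi$, its first variation at $V$ must vanish.

\begin{proof}
Fix $t_1\in(0,R(y))$, and take $\eta>0$ with $R(\eta)<R(y)-t_1$. Put $\overline\rho=\tau\wedge\tau_\eta\wedge t_1T$. For $\Phi$ as in Lemma \ref{lem:3} on $[\eta,y]$, a real number $\nu$ and a stopping time $\rho\le\overline\rho$, define
\begin{align*}
D(\Phi,\nu,\rho)=\Phi(y)&-\E\bigl(e^{\nu\rho/T}\Phi(Y_\rho)N(X_\rho)\bigr)\\
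&-\frac1T\,\E\int_0^\rho e^{\nu t/T}(\mathcal M\Phi-\nu\Phi)(Y_t)\,dt.
\end{align*}
Along the trajectory, write (\ref{eq:super}) as $T\mathcal A^{\alpha_t}w^+=-\mathcal M\Phi-T\Sigma^\Phi_t+o(1)$, where $o(1)$ is a number and $\Sigma^\Phi\ge0$. For $\Phi=V$ we have $\Sigma^V\ge\frac14V'\Delta$. Apply It\^o's formula to $e^{\nu t/T}w^+$. By (\ref{eq:occ}), we may replace $\nu w^+$ by $\nu\Phi$ in the time integral. Thus, uniformly in $\rho$,
\begin{equation}\label{eq:D}
D(\Phi,\nu,\rho)=\E\int_0^\rho e^{\nu t/T}\Sigma^\Phi_t\,dt+o(1)\ge-o(1).
\end{equation}
On the other hand, (\ref{eq:limit}) and (\ref{eq:upper}) give
$$D(V,-\lambda,\overline\rho)\le V(y)-J_\eps(x,y,\alpha^\eps)/T+o(1)=o(1).$$
Therefore $\E\int_0^{\overline\rho}\Sigma^V_t\,dt\to0$. It follows that, for every $\nu$,
\begin{equation}\label{eq:slack}
\sup_{\rho\le\overline\rho}|D(V,\nu,\rho)|\to0,\qquad\E\int_0^{\overline\rho}\Delta\,dt\to0.
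\end{equation}

Let $\Psi=V^{1-1/\theta}e^{\nu R}$. Since $R'=V'/(\theta\mathcal MV)$,
$$\frac d{dh}\mathcal M(V+h\Psi)\Big|_{h=0}=\mathcal MV\Bigl((1-\theta)\frac\Psi V+\theta\frac{\Psi'}{V'}\Bigr)=\nu\Psi.$$
Hence, for small $h$ of either sign,
$$D(V+h\Psi,\nu,\rho)=D(V,\nu,\rho)+h\Bigl(\Psi(y)-\E\bigl(e^{\nu\rho/T}\Psi(Y_\rho)N(X_\rho)\bigr)\Bigr)+O(h^2),$$
with a remainder uniform in $\eps$ and $\rho$. Use (\ref{eq:D}) and (\ref{eq:slack}), let $\eps\to0$, and then let $h\to0$ from both sides. With $Z_t=R(Y_t)+t/T-R(y)$ we obtain
\begin{equation}\label{eq:mart}
\E\Bigl(\bigl(V(y)/V(Y_\rho)\bigr)^{(1-\theta)/\theta}e^{\nu Z_\rho}N(X_\rho)\Bigr)\to1
\end{equation}
uniformly in $\rho\le\overline\rho$. Combining $\nu=0,\pm1$ and using $Y_\rho\le y$, we get
\begin{equation}\label{eq:cosh}
\sup_{\rho\le\overline\rho}\E\bigl((\cosh Z_\rho-1)N(X_\rho)\bigr)\to0.
\end{equation}

To remove the factor $N$, take $h>0$ and put
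$$\rho_1=\overline\rho\wedge\inf\{t:|Z_t|\ge2h\},\qquad\rho_2=\overline\rho\wedge\inf\{t\ge\rho_1:s(X_t)\ge1\}.$$
Since $q\ge c$, for a large constant $M$ we have $\mathcal L^ae^{Ms}\ge1/\eps$ on $\{s\le1\}$ for all $a$. Hence $\E(\rho_2-\rho_1)\le e^M\eps$. On $[0,\overline\rho]$ the process $Z$ is Lipschitz, uniformly in $\eps$. So, outside an event of vanishing probability, it varies by at most $h$ on $[\rho_1,\rho_2]$. If in this case $\sup_{t\le\overline\rho}|Z_t|>3h$, then $\rho_2<\overline\rho$, $|Z_{\rho_2}|\ge h$ and $N(X_{\rho_2})\ge c$. By (\ref{eq:cosh}) this has vanishing probability too. Thus
\begin{equation}\label{eq:Z}
\sup_{t\le\overline\rho}|Z_t|\to0\quad\text{in probability}.
\end{equation}

By (\ref{eq:Z}) and the choice of $\eta$, $\Prob(\overline\rho=\tau_\eta)\to0$. On $\{\overline\rho=\tau\}$ we have $N(X_{\overline\rho})=0$. On the remaining event $\tau>t_1T$, and $Y_{\overline\rho}$ is close to $\overline y(t_1)$ in probability. So (\ref{eq:mart}) with $\nu=0$ and $\rho=\overline\rho$ gives
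$$\liminf\Prob(\tau>t_1T)\ge\Pi(t_1).$$
For $t<R(y)$ we have $\frac d{dt}V(\overline y(t))=-\theta(1-\lambda V(\overline y(t)))$, and therefore
$$\frac d{dt}\bigl(e^{-\lambda t}\Pi(t)V(\overline y(t))\bigr)=-e^{-\lambda t}\Pi(t).$$
This gives $\int_0^\infty e^{-\lambda t}\Pi\,dt=V(y)$. Let $\widetilde\Pi$ be the tail function of a subsequential limit law of $\tau/T$ on $[0,\infty]$. As $t_1$ is arbitrary, $\widetilde\Pi\ge\Pi$. By Fatou's lemma and Theorem \ref{th:1}, $\int_0^\infty e^{-\lambda t}\widetilde\Pi\,dt\le V(y)$. Hence $\widetilde\Pi=\Pi$, which proves (ii).

It follows that $\Prob(\overline\rho=\tau)\to1-\Pi(t_1)$, and this limit tends to $1$ as $t_1\uparrow R(y)$. So (\ref{eq:Z}) implies (i), and (\ref{eq:slack}) implies (iii).

For $\lambda=0$ we have $V(\overline y(t))=(V(y)-\theta t)^+$ and $\Pi(t)=(\overline y(t)/y)^{1-\theta}$. The first formula and (ii) give the first limit in (\ref{eq:beta}). By (ii), $\Pi(\tau/T)$ is asymptotically uniform on $[0,1]$. The second formula and (i) then give the second limit.
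\end{proof}

\section{Optimal correction of a gradient system}\label{sec:4}

Let $\beta=0$, and consider
$$dX_t=(-U_x(X_t)+\alpha_t)\,dt+\sqrt{2\eps}\,dW_t,\qquad\alpha_t\in\mathbb R^d,\quad|\alpha_t|\le\overline a,$$
with $\overline a>0$. Assume that $U$ is smooth, that its only critical point in $\overline G$ is a nondegenerate minimum $o$, and that $\kappa_0=-U_x\cdot n>0$ on $\partial G$. Assume also that $U|_{\partial G}$ has a unique global minimum point $z_*$, and that its Hessian $U_\partial$ at $z_*$ is nondegenerate.

Here $q=1$, $Q(o,z)=U(z)-U(o)$, and
$$\kappa(z,\xi)=\kappa_0+\overline a(1-\xi)^+,\qquad\kappa_1=\kappa_0+\overline a,\qquad\vartheta=\frac{\overline a}{\kappa_0+\overline a}.$$
So Assumptions \ref{as:1}--\ref{as:3} hold with $\theta=\vartheta(z_*)$. The integral in (\ref{eq:K}) equals $(1-\vartheta)\ln(1-\vartheta)$, whence
$$K=\kappa_0^{-\vartheta}(1-\vartheta)^{-2(1-\vartheta)}.$$

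To compute $T$, take $\gamma\equiv1$ in the proof of Lemma \ref{lem:3} and put $\widehat\chi^\pm=\widehat\zeta^\pm+(1\mp\iota)H$. By (\ref{eq:z3}) and (\ref{eq:r}),
$$T\mathcal L^0\widehat\chi^+\ge1-o(1),\qquad T\mathcal L^0\widehat\chi^-\le1+o(1).$$
By (\ref{eq:freeze}) and the negligibility of $H_x$, we have $-\eps\,\widehat\chi^\pm_x\cdot n=(1+o(1))\kappa_0K\eps^\vartheta$ on $\partial G$. Integrating the identity $e^{-U/\eps}\mathcal L^0\chi=\eps\,{\rm div}(e^{-U/\eps}\chi_x)$ for $\chi=\widehat\chi^\pm$, we get
\begin{equation}\label{eq:Tgrad}
T\sim\int_Ge^{-U/\eps}\,dx\Big/\int_{\partial G}\kappa_0K\eps^\vartheta e^{-U/\eps}\,dz.
\end{equation}
Since $\vartheta$ is Lipschitz, $|\ln\eps^{\vartheta(z)-\theta}|\le C|z-z_*|\ln(1/\eps)$. This factor does not affect Laplace's method, which works on the scale $|z-z_*|=O(\sqrt\eps)$. Theorem \ref{th:1} now yields
\begin{equation}\label{eq:EK}
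v_\eps(x,y)\sim(1-\theta)^{2(1-\theta)}\Bigl(\frac{\kappa_0y}{\theta\eps}\Bigr)^{\theta}\cdot\frac{\sqrt{2\pi\eps}}{\kappa_0}\sqrt{\frac{\det U_\partial}{\det U_{xx}(o)}}\;e^{(U(z_*)-U(o))/\eps},
\end{equation}
where $\kappa_0=\kappa_0(z_*)$. The factor after the dot is the uncontrolled Eyring--Kramers time of \cite{MatSch77,Nec17}. The factor before it is the whole effect of the fuel.

The price is $\gamma(y)=\theta/y$. The feedback $a_\eps$ equals $\overline an$ where $\xi<1$, and $0$ elsewhere. Solving (\ref{eq:ode}) for $y>\theta\eps/\kappa_1$, we find that the switching surface lies at the distance
$$\ell_*(z,y)=\frac\eps{\kappa_1(z)}\ln\frac{\kappa_1(z)y/(\theta\eps)-\vartheta(z)}{1-\vartheta(z)}$$
from the boundary. So the no-action region of this strategy grows as the fuel decreases, in every dimension.

Other asymptotically optimal strategies must follow the same feedback, in the following sense. For $\xi\ge1$ we have $\Delta\ge(1-1/\xi)|a|$, and for $\xi\le1$ we have $\Delta\ge(1-\xi)|a-\overline an|^2/(2\overline a)$. Also, $|\ln\xi|\ge\kappa_0|\ell-\ell_*|/\eps$. Let $\Gamma_\eta$ be the strip $\{(x,y):x\in G_0,\ |\ell-\ell_*|\le\eta\eps\}$. Theorem \ref{th:2} gives, for every $\eta>0$,
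$$\int_0^\tau|\alpha^\eps_t-a_\eps(X_t,Y_t)|^2I_{\{(X_t,Y_t)\notin\Gamma_\eta\}}\,dt\to0\quad\text{in probability}.$$

Finally, consider the stable correction problem of \cite[Section 3]{RokMir16}:
$$dX_t=-(kX_t+\alpha_t)\,dt+\sigma\,dW_t,\qquad G=(-l,l),\quad k>0,\quad|\alpha_t|\le\overline a.$$
Here $\eps=\sigma^2/2$, and $\vartheta=\theta=\overline a/(\overline a+kl)$ at both ends of the interval. So Assumptions \ref{as:1}--\ref{as:3} hold and (\ref{eq:Tgrad}) remains valid. For $\beta=0$ and $\sigma\to0$,
$$v_\eps(x,y)\sim(1-\theta)^{2(1-\theta)}\Bigl(\frac{2kly}{\theta\sigma^2}\Bigr)^\theta\frac{\sigma\sqrt\pi}{2k^{3/2}l}\,e^{kl^2/\sigma^2}.$$
By (\ref{eq:beta}), the expected fraction of the fuel that an asymptotically optimal controller leaves unused at the exit tends to $kl/(\overline a+2kl)$.

\begin{thebibliography}{99}
\bibitem{BatChe67} J. Bather, H. Chernoff. Sequential decisions in the control of a space-ship (finite fuel). \emph{J. Appl. Probab.} 4 (1967), 584--604.
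\bibitem{BenSheWit80} V.E. Bene\v s, L.A. Shepp, H.S. Witsenhausen. Some solvable stochastic control problems. \emph{Stochastics} 4 (1980), 39--83.
\bibitem{BriShr92} D.S. Bridge, S.E. Shreve. Multi-dimensional finite-fuel singular stochastic control. In \emph{Applied Stochastic Analysis}, Springer, 1992, 38--58.
\bibitem{ClaVin12} J.M.C. Clark, R.B. Vinter. Stochastic exit time problems arising in process control. \emph{Stochastics} 84 (2012), 667--681.
\bibitem{Day82} M.V. Day. Exponential leveling for stochastically perturbed dynamical systems. \emph{SIAM J. Math. Anal.} 13 (1982), 532--540.
\bibitem{Day83} M.V. Day. On the exponential exit law in the small parameter exit problem. \emph{Stochastics} 8 (1983), 297--323.
\bibitem{DemZei98} A. Dembo, O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{DupKus89} P. Dupuis, H. Kushner. Minimizing escape probabilities: a large deviations approach. \emph{SIAM J. Control Optim.} 27 (1989), 432--445.
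\bibitem{DupMcE97} P. Dupuis, W.M. McEneaney. Risk-sensitive and robust escape criteria. \emph{SIAM J. Control Optim.} 35 (1997), 2021--2049.
\bibitem{Eva89} L.C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 111 (1989), 359--375.
\bibitem{FreWen12} M.I. Freidlin, A.D. Wentzell. \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.
\bibitem{GilTru01} D. Gilbarg, N.S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{Jac99} S.D. Jacka. Keeping a satellite aloft: two finite fuel stochastic control models. \emph{J. Appl. Probab.} 36 (1999), 1--20.
\bibitem{Jac02} S.D. Jacka. Avoiding the origin: a finite-fuel stochastic control problem. \emph{Ann. Appl. Probab.} 12 (2002), 1378--1389.
\bibitem{KarOcoWanZer00} I. Karatzas, D. Ocone, H. Wang, M. Zervos. Finite-fuel singular control with discretionary stopping. \emph{Stochastics Stochastics Rep.} 71 (2000), 1--50.
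\bibitem{LePMicNec25} D. Le Peutrec, L. Michel, B. Nectoux. Eyring--Kramers formula for the mean exit time of non-Gibbsian elliptic processes: the non characteristic boundary case. arXiv:2509.17678.
\bibitem{MatSch77} B.J. Matkowsky, Z. Schuss. The exit problem for randomly perturbed dynamical systems. \emph{SIAM J. Appl. Math.} 33 (1977), 365--382.
\bibitem{MeeRun88} S.M. Meerkov, T. Runolfsson. Residence time control. \emph{IEEE Trans. Automat. Control} 33 (1988), 323--332.
\bibitem{MotSar07} M. Motta, C. Sartori. Finite fuel problem in nonlinear singular stochastic control. \emph{SIAM J. Control Optim.} 46 (2007), 1180--1210.
\bibitem{Nec17} B. Nectoux. Sharp estimate of the mean exit time of a bounded domain in the zero white noise limit. arXiv:1710.07510.
\bibitem{PesSud85} V.C. Pestien, W.D. Sudderth. Continuous-time red and black: how to control a diffusion to a goal. \emph{Math. Oper. Res.} 10 (1985), 599--611.
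\bibitem{RokMir16} D.B. Rokhlin, G. Mironenko. Regular finite fuel stochastic control problems with exit time. arXiv:1501.07437.
\end{thebibliography}
\end{document}
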